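# Sharp Rates for Recovering a Linear Utility Change from Revealed Preference Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns an agent whose concave utility function acquires a linear perturbation at an unknown time. Aprem and Krishnamurthy characterized such behaviour by linear inequalities. We determine how tightly these inequalities confine the perturbation, given $T$ random probes and $m$ goods. First, for $m\ge3$, the cone of feasible perturbations closes on the true ray at the exact rate $T^{-1/m-1/(m+2)}$. This holds for every smooth, strongly concave base utility, with no logarithmic factor. Second, for $m=2$, the cone never closes if the old indifference curves are the new income expansion paths. Otherwise, when the two families of indifference curves cross transversally, the exact rate is $T^{-1/2}$, which is slower than the rate $T^{-8/15}$ for three goods. Finally, the size of the perturbation and the base utility are recovered at the exact rate $T^{-1/m}$.

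## I. Introduction

Revealed preference infers an agent's objective from a dataset

$$\mathcal D=\{(p_t,x_t),\ t=1,\dots,T\},$$

where $x_t\in\mathbb R^m_+$ is the bundle chosen at the probe, or price vector, $p_t\in\mathbb R^m_+$. By Afriat's theorem [2], some concave increasing utility explains the data exactly when a system of linear inequalities is feasible. That system has many solutions, and a recovered quantity is informative only to the extent that they agree on it.

Mas-Colell [3] gave conditions under which all rationalizing preferences converge to the true one as the data become dense. Later recovery results include [4] for binary choices and [5] for market data. Sample size bounds for learning Lipschitz demand appear in [6], and [7] uses them to bound the power of revealed preference tests. The opposite regime, with $T$ fixed and many goods, is studied in [8]. These works concern an agent whose tastes are constant.

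### A. The Problem: Accuracy of the Recovered Utility Change

Linear perturbations of utility are a standard model of taste variation [9], [10]. In particular, Adams et al. [10] compute the least variation that rationalizes a dataset. Aprem and Krishnamurthy [1] let a single perturbation $\alpha'x$ switch on at an unknown time. They derive Afriat-type inequalities for this model and estimate $\alpha$ by a solution of minimum norm.

The direction of $\alpha$ says which goods gained from the change, and its size measures the severity of the change. For instance, the estimate $\alpha=(0,5.9)$ in [1] attributes a change in online search behaviour to one of two technologies. This raises the following question: *how far from the truth can a solution of the inequalities be?* We know of no earlier rate for this problem.

Since $T$ responses have spacing $T^{-1/m}$, one might expect all errors to be of that order. We show that this is correct for the size of $\alpha$ and for the base utility. For $m\ge3$, however, the direction is determined much more accurately, by a few exceptional pairs of observations.

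Two classical ideas are used. One is that an additive relation between several orderings makes utility cardinal, as in Debreu [11]. The other is that, once the multipliers are fixed, Afriat inequalities reduce to cyclical monotonicity [12], [13].

Sec. II gives the model and a local estimate on which all the upper bounds rest. Sec. III treats the direction of the perturbation, and Sec. IV treats its size and the base utility. Sec. V gives examples. Proofs are in the Appendix.

## II. Utility Change under Random Probes

### A. System Model

Fix $m\ge2$. As in [1], the response $x_t$ maximizes

$$v(x)+\alpha'x\,\mathbb 1\{t\ge\tau\}\quad\text{subject to}\quad p_t'x\le I_t, \tag{1}$$

where $v$ is concave and monotone and $\alpha$ has positive components. The observer knows none of $v,\alpha,\tau$. Write $u(x)=v(x)+\alpha'x$, and choose the unit of utility so that $\|\alpha\|=1$. We assume the following.

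* **(A1)** The function $v$ is $C^2$ near a compact convex subset $K$ of the open positive orthant. On $K$, $\nabla v$ has positive components and $\mu I\preceq-\nabla^2v\preceq LI$, where $\mu>0$.
* **(A2)** The responses are independent and lie in $K$. Their densities are uniformly bounded above, and uniformly bounded away from zero on a nonempty open set $\Omega\subset K$.
* **(A3)** $\gamma T\le\tau\le(1-\gamma)T$ for a fixed $\gamma>0$.

Responses are observed without noise, so the randomness in (A2) comes from the probes. The first order conditions give $\lambda_tp_t=g_t$ for some $\lambda_t>0$, where $g_t=\nabla v(x_t)$ if $t<\tau$ and $g_t=\nabla u(x_t)$ if $t\ge\tau$.

Throughout, $h=T^{-1/m}$, $G=\max_K\|\nabla u\|$, and $B(z,r)$ is a closed ball. The positive constants $c,C$ may change from line to line. They depend only on the fixed objects of the model, and not on $T$ or the data. We always take $T$ sufficiently large.

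**Definition II.1.** A *solution* consists of a time $\tilde\tau$, a vector $\tilde\alpha\in\mathbb R^m_+$, numbers $\tilde v_t$ and multipliers $\tilde\lambda_t>0$ such that, for all $s,t$,

$$\tilde v_s\le\tilde v_t+\xi_t'(x_s-x_t),\qquad \xi_t:=\tilde\lambda_tp_t-\tilde\alpha\,\mathbb 1\{t\ge\tilde\tau\}\ \ge 0. \tag{2}$$

Its *recovered base utility* is $\tilde v(x)=\min_t\{\tilde v_t+\xi_t'(x-x_t)\}$.

These are the inequalities and the recovered utility of [1, Sec. II]. The function $\tilde v$ is concave, takes the value $\tilde v_t$ at $x_t$, and has $\xi_t$ as a supergradient there. No smoothness, and no bound on the multipliers, is imposed on a solution.

Any solution with $\tilde\alpha\ne0$ can be rescaled so that $\tilde\alpha=\alpha+\beta$ with $\beta\perp\alpha$. We then call it *normalized*. Here $\|\beta\|$ is the tangent of the angle between $\tilde\alpha$ and $\alpha$. Let $\mathcal B_T$ be the set of all $\beta$ that occur, with any $\tilde\tau$. Its outer and inner radii are

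$$\rho_T=\sup_{\beta\in\mathcal B_T}\|\beta\|,\qquad \underline\rho_T=\sup\{\varepsilon\ge 0:\ \alpha^\perp\cap B(0,\varepsilon)\subset\mathcal B_T\}.$$

We have $\underline\rho_T\le\rho_T\le C$, because $\{\tilde\alpha\ge0:\alpha'\tilde\alpha=1\}$ is compact.

Put $\theta_t=\tilde\lambda_t/\lambda_t-1$. If the solution is normalized and $\mathbb 1\{t\ge\tilde\tau\}=\mathbb 1\{t\ge\tau\}$, then

$$\xi_t=\nabla v(x_t)+\delta_t,\qquad \delta_t=\theta_tg_t-\beta\,\mathbb 1\{t\ge\tau\}. \tag{3}$$

Call $x\in K$ *neutral* if $\nabla v(x)$ is parallel to $\alpha$. At such a point the old and new indifference surfaces are tangent. Since $\nabla v$ is a local diffeomorphism, the neutral points form a closed nowhere dense set.

### B. Local recovery of marginal utility

The first lemma disposes of the unknown change point. Its proof is in Appendix A.

**Lemma II.1.** *Let $k$ be an integer with $1\le k<\gamma T$. With probability at least $1-2\exp(-ck)$, every solution has $\tilde\alpha\neq0$ and $|\tilde\tau-\tau|<k$.*

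Let $n=\lfloor\gamma T/4\rfloor$, and let $\mathcal E_0$ be the event of Lemma II.1 with $k=n$. Put $\mathcal T_0=\{2,\dots,n+1\}$, and split the last $2n$ indices into sets $\mathcal T_1,\mathcal T_2$ of size $n$. On $\mathcal E_0$, every solution places $\{1\}\cup\mathcal T_0$ before the change and $\mathcal T_1\cup\mathcal T_2$ after it.

Fix a closed ball $\Omega_0\subset\Omega$ without neutral points. Given a constant $\eta>0$, say that $z\in\Omega_0$ is *$r$-covered* if every ball of radius $\eta r$ inside $B(z,r)$ contains a response indexed by $\mathcal T_0$ and a response indexed by $\mathcal T_1$.

**Lemma II.2.** *There are constants $\eta\in(0,1/4)$ and $r_0>0$ such that the following hold for all $z\in\Omega_0$ and $0<r\le r_0$.*

1. *The probability that $z$ is not $r$-covered is at most $C\exp(-cTr^m)$. The event $\mathcal E_1$ that every point of $\Omega_0$ is $r_0$-covered has probability at least $1-C\exp(-cT)$.*
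2. *Suppose that $\mathcal E_0$ holds and $z$ is $r$-covered. Take any solution and any decomposition $\tilde\alpha=a\nabla u(z)-b\nabla v(z)+\nu$ with $a,b\in\mathbb R$. Then every supergradient $\xi$ of $\tilde v$ at a point of $B(z,2\eta r)$ satisfies*

$$\|\xi-b\nabla v(z)\|\le C\big((|a|+|b|)r+\|\nu\|\big). \tag{4}$$

The proof, in Appendix B, builds a polytope of responses in which the budget hyperplane of every vertex passes near the centre. The concave function $\tilde v(x)-b\nabla v(z)'x$ attains its minimum over the polytope at a vertex. The inequalities then force it to be almost minimal near the centre too, and hence almost constant.

For a normalized solution we may take $a=b=1$ and $\nu=\beta$. Under the hypotheses of part 2, (3) and (4) then give

$$\|\xi-\nabla v(z)\|\le C(r+\|\beta\|),\qquad |\theta_t|\le C(r+\|\beta\|), \tag{5}$$

the latter for every $t\in\{1\}\cup\mathcal T_0\cup\mathcal T_1\cup\mathcal T_2$ with $x_t\in B(z,2\eta r)$.

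## III. Recovery of the Direction of the Perturbation

### A. Three or more goods

Theorem III.1 is the main result. Its two bounds are proved in Appendices C and D.

**Theorem III.1.** *Assume (A1)–(A3) and $m\ge3$, and put*

$$\kappa=\frac1m+\frac1{m+2}.$$

*Then, for $0<y\le cT^{1/(m+2)}$,*

$$\mathbb P\{\rho_T>yT^{-\kappa}\}\le C\exp(-cy^{m+2}), \tag{6}$$

$$\mathbb P\{\underline\rho_T<yT^{-\kappa}\}\le Cy^{m+2}. \tag{7}$$

Thus the cone of feasible perturbations lies between two circular cones about $\alpha$, both with aperture of order $T^{-\kappa}$. No genericity condition on $v$ or $\alpha$ is needed. The bound (6) applies to all solutions at once, so it covers any rule for selecting one.

The exponent has the following informal explanation. Take two responses from opposite sides of the change, at distance $\varepsilon$. Suppose their difference is within an angle $\sigma$ of being tangent to both indifference surfaces. The multipliers are known to accuracy $h$, so this pair bounds one component of $\beta$ by about $\varepsilon+\sigma h$. We therefore need $\sigma\approx\varepsilon/h$. The expected number of such pairs is of order $T^2\varepsilon^m(\varepsilon/h)^2$, which equals one at $\varepsilon=T^{-\kappa}$. The bound (7) shows that no other combination of the inequalities gives a better order.

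### B. Two goods

In the plane, two transversal indifference curves have no common tangent, so the pairs just described are absent. The answer then depends on

$$\Delta=u_2v_2\,v_{11}-(u_1v_2+u_2v_1)\,v_{12}+u_1v_1\,v_{22}, \tag{8}$$

where subscripts denote partial derivatives. The identity $\Delta\equiv0$ says that the direction of $\nabla u$ is constant along level curves of $v$. In economic terms, the indifference curves before the change are income expansion paths after it.

**Theorem III.2.** *Assume (A1)–(A3) and $m=2$.*

1. *If $\Delta\equiv0$ on $K$, then $\underline\rho_T\ge c$ for every dataset.*
2. *If $\Delta\not\equiv0$ on $\Omega$, then $\mathbb P\{\rho_T>yT^{-1/2}\}\le C\exp(-cy^2)$ for all $y>0$.*
3. *If $K$ has no neutral point, then $\underline\rho_T\ge cT^{-1/2}$ with probability at least $1-C\exp(-c\sqrt T)$.*

The proof is in Appendix E. When $\Omega$ is the interior of $K$, cases 1 and 2 are exhaustive.

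## IV. Recovery of the Size of the Perturbation and the Base Utility

### A. Rates of recovery

The size of a perturbation has meaning only relative to a unit of utility. The program in [1, Sec. II-B] fixes this unit through the first multiplier and then minimizes the norm. With the true multiplier as the unit, the minimum norm is

$$\hat a_T=\inf\{\|\tilde\alpha\|:\ \text{solutions with }\tilde\lambda_1=\lambda_1\},$$

and its target is $\|\alpha\|=1$. Any other value of $\tilde\lambda_1$ rescales the estimate and the target by the same factor.

For the base utility, let $\mathrm{err}_T$ be the supremum of

$$|\tilde v(x)-\tilde v(z)-v(x)+v(z)|$$

over $x,z\in\Omega_0$ and all normalized solutions. For $X_T\ge0$, write $X_T\asymp_Ph$ if both $X_T/h$ and $h/X_T$ are bounded in probability. The next theorem is proved in Appendix F.

**Theorem IV.1.** *Assume (A1)–(A3). If $m=2$, assume also that $\Delta\not\equiv0$ on $\Omega$. Let $\Omega_0\subset\Omega$ be any closed ball without neutral points. Then*

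1. $\mathrm{err}_T\asymp_PT^{-1/m}$;
2. *conditionally on $x_1\in\Omega_0$, we have $\hat a_T<1$ almost surely, and $1-\hat a_T\asymp_PT^{-1/m}$.*

So the minimum norm rule understates the severity of the change by a relative amount of exact order $T^{-1/m}$.

### B. Comparison with earlier recovery guarantees

Table I lists the number of observations for accuracy $\varepsilon$. The earlier results concern different quantities and do not address the perturbation. For large $m$, the exponent for the direction is about half the exponent for the size.

**Table I.** Observations for accuracy $\varepsilon$.

| Quantity recovered | Observations | Type of result | Reference |
|---|---|---|---|
| Constant preference, from demand | no rate | consistency | [3], [5] |
| Lipschitz demand, in mean | $\varepsilon^{-(m+2)}$, up to logarithms | upper bound | [6], [7] |
| Size of $\alpha$, and base utility | $\varepsilon^{-m}$ | exact order | Theorem IV.1 |
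| Direction of $\alpha$, $m=2$, with $\Delta\not\equiv0$ and no neutral point | $\varepsilon^{-2}$ | exact order | Theorem III.2 |
| Direction of $\alpha$, $m\ge3$ | $\varepsilon^{-m(m+2)/(2m+2)}$ | exact order | Theorem III.1 |

Our lower bounds describe what the model (1) leaves undetermined. They are not minimax bounds for an observer who also knows that $v$ is smooth.

## V. Examples

### A. Cobb–Douglas base utility

Let $v=\prod_ix_i^{a_i}$ with $a_i>0$ and $\sum_ia_i<1$. Then (A1) holds on every compact convex subset of the open orthant. The direction is recovered at rate $T^{-8/15}$ for three goods and $T^{-5/12}$ for four.

For two goods, $v_{12}>0$, so $\Delta<0$ by (8). The neutral points lie on the ray $a_1\alpha_2x_2=a_2\alpha_1x_1$. If $K$ avoids this ray, the rate is exactly $T^{-1/2}$.

### B. A change whose direction cannot be recovered

Before rescaling to unit norm, take $\alpha=(1,1)$ and

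$$v(x)=\tfrac12\Big(\sqrt{20x_1+40x_2-(x_1+x_2)^2}-x_1-x_2\Big)$$

near $x=(1,1)$. Extend $v$ elsewhere as the lower envelope of these tangent planes. Near $(1,1)$, the gradient $\nabla v$ is positive and is not parallel to $\alpha$. Differentiating the identity $u^2+v^2=10x_1+20x_2$ twice gives

$$(u+v)\nabla^2v=-\nabla u\nabla u'-\nabla v\nabla v'.$$

Hence (A1) holds on a small disc $K$, and $\Delta\equiv0$ there. By Theorem III.2, no amount of data in $K$ determines the direction of $\alpha$.

## VI. Conclusion

With three or more goods, the change point inequalities determine the direction of a linear utility change to exact order $T^{-1/m-1/(m+2)}$. They determine its size and the base utility to exact order $T^{-1/m}$. With two goods and no neutral point, the direction is either not identified or is determined to order $T^{-1/2}$.

When a region with two goods contains neutral points, the upper bound in Theorem III.2 still applies, but we have not determined the exact rate. Noisy responses and a singular Hessian, both present in the simulation of [1], also remain to be studied.

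## Appendix

### A. Proof of Lemma II.1

Take a non-neutral $z\in\Omega$ and a vector $d$ with $\nabla v(z)'d<0<\nabla u(z)'d$. If $d$ is short enough, there are neighbourhoods $U_0$ of $z$ and $U_1$ of $z+d$, both in $\Omega$, such that

$$\nabla v(x)'(\bar x-x)<0,\qquad\nabla u(\bar x)'(x-\bar x)<0\qquad(x\in U_0,\ \bar x\in U_1).$$

With probability at least $1-2\exp(-ck)$, there are $t\in[\tau-k,\tau)$ and $s\in[\tau,\tau+k)$ with $x_t\in U_0$ and $x_s\in U_1$.

Suppose a solution has $\tilde\alpha=0$, or puts $t$ and $s$ on the same side of $\tilde\tau$. Adding the two inequalities (2) for this pair gives

$$\tilde\lambda_tp_t'(x_s-x_t)+\tilde\lambda_sp_s'(x_t-x_s)\ge0.$$

Both terms are negative, a contradiction. Hence $\tilde\alpha\ne0$ and $t<\tilde\tau\le s$. ∎

### B. Proof of Lemma II.2

Take $r_0$ so small that $\Omega_0+B(0,r_0)\subset\Omega$. We prove part 2 first, since it fixes $\eta$. Translate coordinates so that $z=0$.

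*The polytope.* Let $D_0$ and $D_1$ be the sections of $B(0,r/2)$ by $\nabla v(z)^\perp$ and $\nabla u(z)^\perp$. These two normals are nonparallel, uniformly on the compact set $\Omega_0$. So there is a constant $\zeta\in(0,1/10]$ with

$$\operatorname{conv}(D_0\cup D_1)\supset B(0,5\zeta r).$$

Take $\eta\le\zeta/2$. Let $S$ consist of the indices $t\in\mathcal T_j$, $j=0,1$, for which $x_t$ is within $\eta r$ of $D_j$. Put $P=\operatorname{conv}\{x_t:t\in S\}\subset B(0,r)$. Since $z$ is $r$-covered, $D_0\cup D_1\subset P+B(0,\eta r)$. Comparing support functions gives $P\supset B(0,4\zeta r)$.

For $t\in S$ we have $|g_t'x_t|\le G\eta r+Lr^2$ and $\|g_t\|\ge c$. Reduce $\eta$ and $r_0$ so that each hyperplane $\{x:g_t'(x-x_t)=0\}$, $t\in S$, contains a point $y_t\in B(0,\zeta r)$.

*The minimum principle.* Let $W(x)=\tilde v(x)-b\nabla v(z)'x$, which is concave. Since $p_t'(y_t-x_t)=0$, the supergradient inequality at $x_t$ gives

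$$W(y_t)-W(x_t)\le\begin{cases}-b\nabla v(z)'(y_t-x_t),&t\in S\cap\mathcal T_0,\\ -(a\nabla u(z)+\nu)'(y_t-x_t),&t\in S\cap\mathcal T_1.\end{cases}$$

In each case the gradient on the right is within $Lr$ of $g_t$, and $\|y_t-x_t\|\le2r$. Therefore

$$W(y_t)\le W(x_t)+E,\qquad E:=2L(|a|+|b|)r^2+2\|\nu\|r.$$

By concavity, $M=\min_PW$ is attained at some $x_t$ with $t\in S$. For this index, $W(y_t)\le M+E$. If $x\in B(y_t,3\zeta r)$, then both $x$ and $2y_t-x$ lie in $P$, so

$$M\le W(x)\le2W(y_t)-W(2y_t-x)\le M+2E.$$

In particular, $W$ varies by at most $2E$ on $B(0,2\zeta r)$. Its supergradients on $B(0,\zeta r)$ therefore have norm at most $2E/(\zeta r)$. Since $2\eta\le\zeta$, this proves (4).

*Part 1.* Choose an $(\eta r/2)$-net of $B(z,(1-\eta)r)$ with at most $C$ points. Every ball of radius $\eta r$ inside $B(z,r)$ contains a ball of radius $\eta r/2$ about a net point. By (A2), such a ball misses all responses of $\mathcal T_j$ with probability at most $\exp(-cTr^m)$. A union bound gives the first claim. The same argument with a net of $\Omega_0+B(0,(1-\eta)r_0)$ gives the second. ∎

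### C. Proof of Theorem III.1: the upper bound (6)

*Step 1: test directions.* The subspaces $\{\alpha,\nabla v(z)\}^\perp$, for $z$ in the interior of $\Omega_0$, together span $\alpha^\perp$. Otherwise some nonzero $\beta\perp\alpha$ would lie in $\operatorname{span}\{\alpha,\nabla v(z)\}$ for all such $z$. Then $\nabla v$ would map an open set into the plane $\operatorname{span}\{\alpha,\beta\}$, which is impossible for a local diffeomorphism when $m\ge3$.

Take a basis of $\alpha^\perp$ consisting of unit vectors from these subspaces, and adjoin their negatives. This gives vectors $e_1,\dots,e_{2m-2}$ and a constant $c_0>0$ with

$$\max_i(-\beta'e_i)\ge c_0\|\beta\|\qquad(\beta\perp\alpha). \tag{9}$$

By continuity, there are balls $\Omega_i\subset\Omega_0$ such that, for each $x\in\Omega_i$, the subspace $\{\alpha,\nabla v(x)\}^\perp$ contains a unit vector within $c_0/4$ of $e_i$.

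Let $r=C_0h$, with $C_0$ so large that each point of $\Omega_0$ is $r$-covered with probability at least $1/2$. For $x\in\Omega_i$ and $0<\sigma\le\eta$, let $N_i(x)$ be the set of points $x+\ell e$ with $\|e\|=1$ and

$$0<\ell\le\sigma r,\qquad\|e-e_i\|\le c_0/2,\qquad|\nabla v(x)'e|\le\sigma,\qquad|\alpha'e|\le\sigma.$$

The admissible $e$ include all points of a spherical cap of radius $c_0/4$ that lie within $c\sigma$ of a codimension-two subspace through the centre of the cap. They therefore have surface measure at least $c\sigma^2$, and

$$\operatorname{vol}N_i(x)\ge c\sigma^{m+2}r^m. \tag{10}$$

*Step 2: the information in one pair.* Call $(t,s)\in\mathcal T_0\times\mathcal T_2$ an *$i$-pair* if $x_t\in\Omega_i\cap B(z,\eta r)$ for some $r$-covered $z$, and $x_s\in N_i(x_t)$. Both responses then lie in $B(z,2\eta r)$.

Assume $\mathcal E_0$, take any normalized solution, and write $x_s=x_t+\ell e$. Adding the two inequalities (2) gives $(\xi_t-\xi_s)'e\ge0$. By (3), this reads

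$$-\beta'e\le(\nabla v(x_t)-\nabla v(x_s))'e+\theta_t\nabla v(x_t)'e-\theta_s\nabla u(x_s)'e.$$

The first term on the right is at most $L\sigma r$. Also $|\nabla v(x_t)'e|\le\sigma$ and $|\nabla u(x_s)'e|\le2\sigma+L\sigma r$. Bounding $\theta_t$ and $\theta_s$ by (5), we obtain

$$-\beta'e_i\le\tfrac12c_0\|\beta\|+C\sigma(r+\|\beta\|).$$

Suppose an $i$-pair exists for every $i$. Then (9) gives $\frac12c_0\|\beta\|\le C\sigma(r+\|\beta\|)$. If $\sigma$ is below a suitable constant $\sigma_0$, the last term can be absorbed on the left, and $\rho_T\le C_1\sigma h$.

*Step 3: existence of pairs.* Place $N\ge cT$ disjoint balls of radius $r$ inside $\Omega_i$, and let $Z$ be the number whose centre is $r$-covered. Then $\mathbb EZ\ge N/2$, and moving one response changes $Z$ by at most $2$.

McDiarmid's inequality [14] states that a function of $k$ independent variables, which changes by at most $d$ when one variable is changed, falls at least $a$ below its mean with probability at most $\exp(-2a^2/(kd^2))$. Hence $Z\ge N/4$ except with probability $\exp(-cT)$.

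Condition on the responses in $\mathcal T_0\cup\mathcal T_1$, and suppose $Z\ge N/4$. For each covered centre $z$, pick $t\in\mathcal T_0$ with $x_t\in B(z,\eta r)$. The resulting sets $N_i(x_t)$ are disjoint and lie in $\Omega$. By (10), their total volume is at least $c\sigma^{m+2}$. The $n$ responses in $\mathcal T_2$ are independent of the conditioning, so they all miss these sets with probability at most $\exp(-cT\sigma^{m+2})$.

Summing over $i$ and adding the probability that $\mathcal E_0$ fails gives

$$\mathbb P\{\rho_T>C_1\sigma h\}\le C\exp(-cT\sigma^{m+2})\qquad(0<\sigma\le\sigma_0).$$

Taking $\sigma=yT^{-1/(m+2)}/C_1$ proves (6). ∎

### D. Proof of Theorem III.1: the lower bound (7)

Let $\varepsilon=yT^{-\kappa}\le ch$. We look for solutions with $\tilde\tau=\tau$, $\tilde\alpha=\alpha+\beta$ and $\tilde v_t=v(x_t)+w_t$. By (3) and strong concavity, the first inequality in (2) follows from

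$$w_s-w_t\le\delta_t'(x_s-x_t)+\tfrac\mu2\|x_s-x_t\|^2. \tag{11}$$

Put $A=6/\mu$. The responses are almost surely distinct. Call a pair $t<s$ *close* if $\|x_s-x_t\|\le A\varepsilon$. For such a pair, let $e$ be the unit vector along $x_s-x_t$, and set

$$\omega_{ts}=\max\{|\nabla v(x_t)'e|,\ |\nabla u(x_s)'e|\},\qquad r_{ts}=2G\varepsilon/\omega_{ts}\ge2\varepsilon.$$

A close pair is *bad* if $r_{ts}>h$, or if a third response lies within $Ar_{ts}$ of $x_t$ or $x_s$.

*Step 1: if no pair is bad, then $\underline\rho_T\ge\varepsilon$.* In this case the close pairs are disjoint. Put $r_t=r_s=r_{ts}$ on each close pair, and $r_t=\varepsilon$ for all other indices. Fix any $\beta\perp\alpha$ with $\|\beta\|\le\varepsilon$, and define the multipliers as follows.

* If $t$ is in no close pair, let $\theta_t=0$.
* If a close pair lies on one side of $\tau$, let $\theta_t=\theta_s=0$.
* If a close pair has $t<\tau\le s$, solve $\theta_tg_t'e=\theta_sg_s'e-\beta'e$ by setting the unknown with the smaller coefficient, in absolute value, to zero. Then $|\theta_t|,|\theta_s|\le\varepsilon/\omega_{ts}$.

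On every close pair we now have $\delta_t'e=\delta_s'e$. Put $w_s=\delta_t'(x_s-x_t)$ at the later index $s$ of each close pair, and set all other $w$'s to zero. Then (11) holds in both directions within close pairs.

For all indices, $\|\delta_t\|\le r_t$ and $|w_t|\le Ar_t^2$. Suppose $t\neq s$ do not form a close pair, and put $D=\|x_s-x_t\|$ and $r=\max\{r_t,r_s\}$. Since no pair is bad, $D\ge Ar$. Hence

$$w_s-w_t-\delta_t'(x_s-x_t)\le2Ar^2+rD\le3D^2/A=\tfrac\mu2D^2,$$

which is (11). Finally, $\|\beta\|$, $|\theta_t|$ and $\|\delta_t\|$ are all at most $Ch$. So $\tilde\alpha$, $\tilde\lambda_t$ and $\xi_t$ are positive for large $T$, and $\beta\in\mathcal B_T$.

*Step 2: the probability of a bad pair.* Fix $t<s$ and $0<r\le1$. If the pair is close and $r_{ts}\ge r$, then

$$|\nabla v(x_t)'e|\le2G\varepsilon/r,\qquad|\alpha'e|\le4G\varepsilon/r+LA\varepsilon\le C\varepsilon/r.$$

The second condition confines $e$ to a set of surface measure at most $C\varepsilon/r$. For fixed $e$, the function $\nabla v(x)'e$ decreases at rate at least $\mu$ along lines in $K$ with direction $e$. By Fubini's theorem, the first condition confines $x_t$ to a set of volume at most $C\varepsilon/r$. Polar coordinates for $x_s-x_t$ now give

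$$\mathbb P\{\text{the pair is close and }r_{ts}\ge r\}\le C\varepsilon^{m+2}r^{-2}. \tag{12}$$

Given $x_t$ and $x_s$, a third response lies within $Ar_{ts}$ of one of them with probability at most $CTr_{ts}^m$. Therefore

$$
\begin{aligned}
\mathbb P\{\text{the pair is bad}\}&\le C\varepsilon^{m+2}h^{-2}+CT\,\mathbb E\big[r_{ts}^m\,\mathbb 1\{\text{close},\ r_{ts}\le h\}\big]\\
&\le C\varepsilon^{m+2}h^{-2}+CT\varepsilon^{m+2}\int_0^hr^{m-3}\,dr\ \le\ C\varepsilon^{m+2}h^{-2}.
\end{aligned}
$$

Here we used (12), $m\ge3$ and $Th^m=1$. Summing over pairs gives $CT^{2+2/m}\varepsilon^{m+2}=Cy^{m+2}$, since $(m+2)\kappa=2+2/m$. ∎

### E. Proof of Theorem III.2

We need a path counting estimate of a kind that is standard in Euclidean first-passage percolation; see [15]. It holds for every $m\ge2$.

**Lemma A.1.** *With probability at least $1-C\exp(-c/h)$, every simple path or simple cycle through the responses, with steps $d_1,\dots,d_k$ and length $\ell=\sum_i\|d_i\|$, satisfies*

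$$\sum_i\|d_i\|^2\ge ch\min\{\ell,\ell^2\}.$$

*Proof.* By (A2), $\mathbb E\exp(-q\|x_s-x\|)\le C_2q^{-m}$ for all $s$, all fixed $x$ and all $q>0$. Take $q=(8C_2T)^{1/m}$. By successive conditioning and Markov's inequality, a given simple path with $k$ steps has length at most $k/q$ with probability at most $\exp(k)(8T)^{-k}\le(2T)^{-k}$. There are at most $T^{k+1}$ such paths. So, except with probability $2T\,2^{-1/h}$, every simple path with $k\ge1/h$ steps has length at least $k/q$.

Now use $\sum_i\|d_i\|^2\ge\ell^2/k$. If $k\le2/h$, this is at least $h\ell^2/2$. If $k>2/h$, deleting the last step leaves a simple path with at least $k/2$ steps. Then $\ell\ge k/(2q)$, so $\ell^2/k\ge\ell/(2q)\ge ch\ell$. ∎

*Proof of the theorem.* Let $J$ be the counterclockwise quarter turn, and put $\beta_0=J\alpha$. At a non-neutral point there are unique $\phi,\psi$ with

$$\beta_0=\phi\nabla u-\psi\nabla v.$$

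They are $C^1$ functions of the point. Define $F=\psi\nabla v$. Taking the inner product of the display with $J\nabla u$ gives $\psi=-\alpha'\nabla u/\beta_0'\nabla u$. Since $\Delta=(J\nabla v)'\,\nabla^2v\,(J\nabla u)$, differentiation yields

$$\nabla\psi=\frac{\nabla^2v\,J\nabla u}{(\beta_0'\nabla u)^2},\qquad\operatorname{curl}F=-(J\nabla v)'\nabla\psi=-\frac{\Delta}{(\beta_0'\nabla u)^2}. \tag{13}$$

*Parts 1 and 3.* At a neutral point, $\nabla u$ is a positive multiple of $\nabla v$, so $\Delta<0$. Thus in both parts $K$ has no neutral point, and $F$ is $C^1$ near $K$.

Take $\tilde\tau=\tau$ and $\beta=\varepsilon\beta_0$. Let $\theta_t=\varepsilon\psi(x_t)$ for $t<\tau$ and $\theta_t=\varepsilon\phi(x_t)$ for $t\ge\tau$. By (3),

$$\xi_t=\nabla v(x_t)+\varepsilon F(x_t)\qquad\text{for all }t.$$

All sign conditions hold when $|\varepsilon|\le c$. It remains to find the numbers $\tilde v_t$.

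In part 1, (13) and the convexity of $K$ give $F=\nabla w$ for a $C^2$ function $w$ on $K$. For $|\varepsilon|\le c$, the function $v+\varepsilon w$ is concave on $K$, and its values at the responses satisfy (2).

In part 3, give the arc $t\to s$ the weight $\xi_t'(x_s-x_t)$. If no cycle has negative weight, shortest path distances from a fixed index supply the numbers $\tilde v_t$. Consider a simple cycle of length $\ell$ with steps $d_i=x_{t_{i+1}}-x_{t_i}$. Strong concavity gives

$$\sum_i\nabla v(x_{t_i})'d_i\ge\tfrac\mu2\sum_i\|d_i\|^2.$$

Since $F$ is bounded and Lipschitz, and $\sum_id_i=0$, we also have

$$\Big|\sum_iF(x_{t_i})'d_i\Big|\le C\min\{\ell,\ell^2\}.$$

On the event of Lemma A.1, every cycle therefore has nonnegative weight whenever $|\varepsilon|\le ch$. As $h=T^{-1/2}$, part 3 follows.

*Part 2.* Choose the disc $\Omega_0\subset\Omega$ so that it has no neutral point and $\Delta$ does not vanish on it. Let $\Gamma$ be its boundary. By (13) and Green's theorem, $\oint_\Gamma F'dz\ne0$.

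Let $R(z)$ be the infimum of the radii $r\le r_0$ at which $z$ is $r$-covered, with $R(z)=r_0$ if there is none. In any dimension, part 1 of Lemma II.2 gives

$$\sup_{z\in\Omega_0}\mathbb E\exp\big(cTR(z)^m\big)\le C. \tag{14}$$

Assume $\mathcal E_0\cap\mathcal E_1$, and take a normalized solution with $\beta=\varepsilon\beta_0$. Recall that $|\varepsilon|\le C$. Apply (4) with $a=1+\varepsilon\phi(z)$, $b=1+\varepsilon\psi(z)$ and $\nu=0$. Every supergradient $\xi$ of $\tilde v$ at $z\in\Gamma$ then satisfies

$$\|\xi-\nabla v(z)-\varepsilon F(z)\|\le CR(z).$$

The restriction of $\tilde v$ to $\Gamma$ is Lipschitz. Wherever it is differentiable, its derivative is the tangential component of any supergradient. The derivatives of $\tilde v$ and $v$ both integrate to zero around $\Gamma$, so

$$|\varepsilon|\,\Big|\oint_\Gamma F'dz\Big|\le C\oint_\Gamma R(z)\,|dz|.$$

Thus $\rho_T\le C\bar R$, where $\bar R$ is the average of $R$ over $\Gamma$. By (14) and Jensen's inequality, $\mathbb E\exp(cT\bar R^2)\le C$. Hence

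$$\mathbb P\{\rho_T>yT^{-1/2}\}\le C\exp(-cy^2)+C\exp(-cT).$$

The left side vanishes unless $y\le C\sqrt T$, so the last term can be absorbed. ∎

### F. Proof of Theorem IV.1

*Upper bounds.* Theorems III.1 and III.2 give $\rho_T=O_P(h)$. Define $R(z)$ on the given ball $\Omega_0$ as in Appendix E, and work on $\mathcal E_0\cap\mathcal E_1$. By (5), every normalized solution satisfies

$$\|\nabla\tilde v(z)-\nabla v(z)\|\le C(R(z)+\rho_T)\qquad\text{for almost every }z\in\Omega_0.$$

Morrey's inequality [16, Sec. 4.5.3] states that, for $q>m$, the oscillation of a Lipschitz function on a fixed ball is at most a constant times the $L^q$ norm of its gradient on that ball. With $q=2m$,

$$\mathrm{err}_T\le C\big(\|R\|_{L^{2m}(\Omega_0)}+\rho_T\big).$$

By (14), $\mathbb E\|R\|_{L^{2m}(\Omega_0)}^{2m}\le Ch^{2m}$. So $\mathrm{err}_T=O_P(h)$.

For part 2, the event $x_1\in\Omega_0$ has probability at least $c$, so conditioning on it preserves bounds in probability. Moreover, $x_1$ is independent of the function $R$, so $R(x_1)=O_P(h)$ by (14).

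The ratio $\lambda_1\|\tilde\alpha\|/\tilde\lambda_1$ is unchanged by rescaling, and on $\mathcal E_0$ every solution can be normalized. For a normalized solution, (5) at $z=x_1$ gives

$$\frac{\lambda_1\|\tilde\alpha\|}{\tilde\lambda_1}=\frac{\sqrt{1+\|\beta\|^2}}{1+\theta_1}\ge1-|\theta_1|\ge1-C(R(x_1)+\rho_T).$$

Hence $1-\hat a_T\le O_P(h)$.

*Lower bounds.* Both constructions use $\tilde\tau=\tau$, $\beta=0$ and the sufficient condition (11).

For part 1, with probability tending to one there are responses $x_i,x_j\in\Omega_0$ at distance at least $c$. Give each arc $t\to s$ the weight $\frac\mu2\|x_s-x_t\|^2$, and let $w_s$ be the shortest path distance from $i$ to $s$. Then (11) holds with all $\theta_t=0$. On the event of Lemma A.1, $w_j-w_i\ge ch$, so $\mathrm{err}_T\ge ch$.

For part 2, let $D=\min_{s\ne1}\|x_s-x_1\|$. Take $w\equiv0$, $\theta_1=\mu D/(2G)$, and all other $\theta_t=0$. Again (11) holds. Dividing this solution by $1+\theta_1$ shows that $\hat a_T\le1/(1+\theta_1)$, and so $1-\hat a_T\ge cD$. By (A2), $D>0$ almost surely and $\mathbb P\{D\le yh\mid x_1\}\le Cy^m$. This completes the proof. ∎
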